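\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\jl}{\langle\lambda\rangle}

\begin{document}
\title{Large Feedback Perturbations of Exact Controllability and Exact Observability in Hilbert Spaces: Finitely Many Controls or Finite Effective Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
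\maketitle

\begin{abstract}
We consider a well-posed linear system on Hilbert spaces which is exactly controllable at time $t_0$, and perturb it by an admissible feedback of arbitrary norm. Let $n$ be the dimension of the control space and $m$ the effective rank of the feedback operator. The latter is at most the rank, finite for compact operators and zero for small ones. Suppose that $\nu=\min\{n,m+1\}$ is finite. We prove that the reachable space of the perturbed system is the same at all times $\tau>\nu t_0$, and that it is the whole state space if and only if the Hautus test holds. The time $\nu t_0$ is optimal, and the test can be insufficient when $\nu=\infty$. Dual results hold for exact observability. For feedback between finite-dimensional spaces we also find the best bound on the gain, and we determine all exceptional gains for a beam equation.
\end{abstract}

\section{Introduction}

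Well-posed linear systems, in the sense of Salamon and Weiss, give a common language for evolution equations whose inputs and outputs act through unbounded operators \cite{Staffans,TW}. The class is stable under admissible output feedback \cite{Weiss}. Closing a loop therefore produces a wide family of perturbations of the generator, including all bounded perturbations and many changes of boundary conditions.

Exact controllability and exact observability of such systems are hard to establish directly. Russell and Weiss \cite{RW} found a necessary resolvent condition, the infinite-dimensional Hautus test. Jacob and Zwart \cite{JZ} showed that it is not sufficient. See Haak and Schwenninger \cite{HS} for a recent positive result on analytic semigroups and for the present state of that question. Even where the test is sufficient, the control time remains to be found.

Perturbation theory offers another route. Hadd \cite{Hadd} and Tucsnak and Weiss \cite{TW} proved that the two properties survive small admissible perturbations. Mei and Peng \cite[Theorems 3.2 and 3.6]{MP} extended this to feedback perturbations of regular systems on Banach spaces: exact controllability or observability at $t_0$ persists as long as the gain is below a constant $k_0$. Large perturbations have been treated under compactness assumptions. Duprez and Olive \cite{DO} proved that, after a compact perturbation of the generator or of the input map, exact controllability at all $\tau>t_0$ is equivalent to an eigenvector test; see also \cite{CT,Olive}. However, a boundary feedback of rank one need not be small or compact in this sense, and it can change the control time. For difference delay equations in dimension $d$, Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS} showed that the reachable space stops growing at $d$ times the largest delay.

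Our purpose is to remove the smallness assumption from the theorems of Mei and Peng in Hilbert spaces. We assume that the number $n$ of controls or the effective rank $m$ of the admissible feedback (Definition \ref{def:nu}) is finite, and put $\nu=\min\{n,m+1\}$. Theorem \ref{thm:main} states that the closed-loop reachable space is constant for $\tau>\nu t_0$, and that it is the whole space exactly when the Hautus test holds. Regularity is not needed, nor any assumption on the spectrum. Small gains and compact perturbations of the generator both have $m=0$. If $n<\infty$, every admissible feedback is allowed. In particular, with one scalar control, a feedback that preserves exact controllability also preserves the infimum of the control times. The Hautus criterion can fail if $\nu=\infty$, and also in the Banach space setting of \cite{MP}.

Section 2 collects definitions and known facts. Section 3 contains the controllability theorem, its dual, the optimal replacement for $k_0$ when the feedback acts between finite-dimensional spaces, and examples.

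\section{Preliminaries}

Unless stated otherwise, all spaces are separable complex Hilbert spaces and all signals are locally square integrable. The letter $c$ denotes constants, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. The facts on well-posed systems recalled here are in \cite[Chapters 4, 6, 7]{Staffans} and \cite{TW,Weiss}.

Let $A$ generate a $C_0$-semigroup $T$ on $X$, with extrapolations $A_{-1}$ and $T_{-1}$. An admissible control operator $B$ has the input maps $\Phi_B(t)w=\int_0^tT_{-1}(t-s)Bw(s)\,ds$, and $\Ran\Phi_B(t)$ is the \emph{reachable space} at $t$. An admissible observation operator $C$ has the output map $\Psi_C$, with $\Psi_Cx=CT(\cdot)x$ for $x\in D(A)$. An argument $t$, as in $\Psi_C(t)$, means restriction to $[0,t]$. The pair $(A,B)$ is \emph{exactly controllable} at $t$ if $\Phi_B(t)$ is onto, and $(A,C)$ is \emph{exactly observable} at $t$ if $\Psi_C(t)$ is bounded below.

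We use two kinds of well-posed systems. The first has inputs $(w,u)\in W\times U$ and output $y\in Y$:
\begin{equation}\label{ctrl}
x(t)=T(t)x_0+\Phi_B(t)w+\Phi_{\Delta B}(t)u,\qquad y=\Psi_Cx_0+Fw+F_\Delta u.
\end{equation}
The second has input $w\in W$ and outputs $(y,z)\in Y\times Z$:
\begin{equation}\label{obs}
x(t)=T(t)x_0+\Phi_B(t)w,\quad y=\Psi_Cx_0+Fw,\quad z=\Psi_{\Delta C}x_0+F_\Delta w.
\end{equation}
The input-output maps $F,F_\Delta$ have transfer functions $G,G_\Delta$. On some right half-plane these are bounded, and
\begin{equation}\label{res}
\|(\lambda-A_{-1})^{-1}B\|^2+\|C(\lambda-A)^{-1}\|^2\le c/\re\lambda .
\end{equation}

\begin{definition}
An operator $K\in L(Y,W)$ is an \emph{admissible feedback} if $I-G(\lambda)K$ has a uniformly bounded inverse on some right half-plane.
\end{definition}

For such $K$, the law $w=Ky+v$ defines a well-posed closed-loop system with new input $v$. Its operators carry a superscript $K$. The feedback $-K$ is admissible for it and gives back the original system. For large $\re\lambda$,
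\begin{equation}\label{closed}
\begin{aligned}
C^K(\lambda-A^K)^{-1}&=(I-G(\lambda)K)^{-1}C(\lambda-A)^{-1},\\
(\lambda-A^K)^{-1}-(\lambda-A)^{-1}&=(\lambda-A_{-1})^{-1}BKC^K(\lambda-A^K)^{-1}.
\end{aligned}
\end{equation}
For a regular system and $K=kI$, the pair $(A^K,\Delta B^K)$ is the perturbed pair of \cite[Theorem 3.2]{MP}.

Duality exchanges \eqref{ctrl} with \eqref{obs}, $K$ with $K^*$, and exact controllability with exact observability. We also use Douglas' lemma: for bounded operators, $\Ran P\subset\Ran Q$ is equivalent to $P=QV$ with $V$ bounded, and to $\|P^*x\|\le c\|Q^*x\|$ for all $x$.

\begin{definition}\label{def:nu}
In \eqref{ctrl}, let $(A,\Delta B)$ be exactly controllable at $t_0$. Let $\Pi$ be the Moore--Penrose right inverse of $\Phi_{\Delta B}(t_0)$, and put
$$\cG=F(t_0)-F_\Delta(t_0)\Pi\Phi_B(t_0):L^2(0,t_0;W)\to L^2(0,t_0;Y).$$
The \emph{effective rank} $m(K)\le\infty$ of $K$ is the least rank of an operator $K_1\in L(Y,W)$ for which $I-(K-K_1)\cG$ is Fredholm. We set
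$$\nu=\min\{\dim U,\ m(K)+1\}.$$
\end{definition}

Clearly $m(K)\le\rank K$. For compact $K$, $m(K)$ is at most the number of singular values $s$ of $K$ with $s\|\cG\|\ge1$.

\begin{definition}
Write $\jl=1+|\re\lambda|$. A pair $(A,C)$ satisfies the \emph{Hautus test} if
\begin{equation}\label{H}
\jl\|x\|\le c\big(\|(\lambda-A)x\|+\jl^{1/2}\|Cx\|\big),\qquad\lambda\in\C,\ x\in D(A).
\end{equation}
\end{definition}

Neither this test nor exact observability is affected by replacing $A$ with $A-\omega$, $\omega\in\R$. If $\|T(t)\|\le ce^{-2t}$, the test is equivalent to the condition of \cite{RW},
\begin{equation}\label{RW}
\sigma\|x\|\le c\big(\|(\lambda-A)x\|+\sigma^{1/2}\|Cx\|\big),\qquad \sigma=-\re\lambda>0,\ x\in D(A).
\end{equation}
Indeed, both follow from the resolvent bound when $\re\lambda\ge-1$, and otherwise $\sigma\le\jl\le2\sigma$.

If $T$ is exponentially stable, the Gramian $L=\Psi_C^*\Psi_C$ satisfies $\|Cx\|^2=-2\re\langle LAx,x\rangle$ on $D(A)$. For $R=(\lambda-A)^{-1}$ and $\re\lambda\ge0$ this reads
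\begin{equation}\label{lyap}
R^*L+LR=(CR)^*CR+2(\re\lambda)R^*LR.
\end{equation}

We identify $L^2(\R_+;E)$ with the Hardy space of the right half-plane by the Laplace transform, and write $M_\varphi$ for multiplication by $\varphi$. The next result is Treil's corona theorem, transposed and moved to the half-plane.

\begin{lemma}[\cite{Treil}]\label{corona}
Let $\varphi$ be a bounded analytic $L(E,E')$-valued function on $\re\mu>0$. Suppose that $\varphi(\mu)\varphi(\mu)^*\ge\delta^2I$ for some $\delta>0$, and that the trace norms of $I-\varphi(\mu)\varphi(\mu)^*$ are uniformly bounded. Then $\varphi$ has a bounded analytic right inverse. In particular, $M_\varphi^*$ is bounded below.
\end{lemma}

\section{Main Results}

We begin with exact controllability, which requires five lemmas. The first two treat finite effective rank, the next two treat finitely many controls through the dual system, and the last concerns the Hautus test.

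\begin{lemma}\label{reduce}
In the setting of Definition \ref{def:nu}, let $K$ be admissible, and let $K_1$ have finite rank with $I-(K-K_1)\cG$ Fredholm. Let $X(t)$ be the reachable space of the closed loop with inputs $(v,u)$ valued in $\Ran K_1\times U$. Then $X(t)$ is the same closed, $T^K$-invariant subspace $X_0$ of finite codimension for all $t>t_0$. If $I-(K-K_1)\cG$ is invertible, then $X(t_0)=X$.
\end{lemma}

\begin{proof}
Given $x\in X$ and $w\in L^2(0,t_0;W)$, take $u=\Pi(x-\Phi_B(t_0)w)$. The open loop then goes from $0$ to $x$ with output $y=\cG w+F_\Delta(t_0)\Pi x$. With $K_0=K-K_1$, the equation $w=K_0y$ becomes
$$(I-K_0\cG)w=K_0F_\Delta(t_0)\Pi x.$$
It is solvable for all $x$ in a closed subspace of finite codimension, and for all $x$ in the invertible case. A solution satisfies $w=Ky+v$ with $v=-K_1y$, so $x\in X(t_0)$.

The spaces $X(t)$ increase with $t$. Hence they are closed and of finite codimension for $t\ge t_0$, and constant on some interval $(t_0,t_0+\varepsilon)$. The identity $X(t+s)=X(s)+T^K(s)X(t)$ shows that they are constant on every right translate of this interval. It also gives the invariance.
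\end{proof}

The next lemma removes the auxiliary input $v$. Its use of a determinant and an adjugate is that of the Cayley--Hamilton argument in \cite[Section 4]{CFMS}. Here the delay equation to which it applies must first be constructed.

\begin{lemma}\label{CH}
Let $B=(B_1,B_2)$ be an admissible control operator with input space $E=U\times\C^m$. If $\Ran\Phi_B(t)$ is independent of $t\ge t_1>0$, then $\Ran\Phi_{B_1}(\tau)$ is independent of $\tau>(m+1)t_1$.
\end{lemma}

\begin{proof}
We may assume $m\ge1$. Put $S_sf=f(\cdot-s)$. For $f\in L^2(\R;E)$ with compact support in $[0,\infty)$, put $\cB f=\int_0^\infty T_{-1}(s)Bf(s)\,ds$. Then $\Ran\Phi_B(t)=\cB L^2(0,t;E)$, and $\cB S_s=T(s)\cB$ for $s\ge0$.

Say that a bounded operator between $L^2$ spaces on $\R$ has \emph{degree at most} $a$ if it commutes with all $S_s$ and, for all $\alpha<\beta$, maps functions supported in $[\alpha,\beta]$ to functions supported in $[\alpha,\beta+a]$. These bounds add under composition. Scalar operators of this kind are Fourier multipliers. They therefore act on vector-valued functions, with the same degree bound, and commute with all bounded translation-invariant operators.

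\textbf{Step 1.} Fix $h>0$ and put $a=t_1+2h$. We construct $N$ on $L^2(\R;E)$, of degree at most $a-h$, such that
\begin{equation}\label{syz}
\cB(S_a-N)f=0\quad\text{for all $f$ with compact support in }[0,\infty).
\end{equation}
Let $\chi$ be multiplication by $1_{[0,h]}$. By Douglas' lemma there is a bounded $V:L^2(0,h;E)\to L^2(0,t_1;E)$ with $\cB V=\cB S_{a-h}$. For compactly supported $f$ define
$$Nf=\frac1h\int_\R S_{s+h}V\chi S_{-s}f\,ds .$$
Then
$$|\langle Nf,g\rangle|\le\frac{\|V\|}h\int_\R\|f\|_{L^2(s,s+h)}\|g\|_{L^2(s+h,s+h+t_1)}\,ds\le\|V\|\sqrt{t_1/h}\,\|f\|\|g\|.$$
So $N$ extends to a bounded operator, and a change of variable shows that it commutes with translations. If $f$ is supported in $[\alpha,\beta]$, only $s\in[\alpha-h,\beta]$ contribute, and $Nf$ is supported in $[\alpha,\beta+a-h]$. If $\alpha\ge0$, these $s$ satisfy $s+h\ge0$, so
$$\cB S_{s+h}V\chi S_{-s}f=T(s+h)\cB S_{a-h}\chi S_{-s}f=\cB S_a(1_{[s,s+h]}f).$$
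Integration in $s$ gives \eqref{syz}.

\textbf{Step 2.} Write $N=(N_{ij})$ according to $E=U\times\C^m$. The matrix $Q=S_aI_m-N_{22}$ has commuting scalar entries. Its determinant is $d=S_{ma}-d'$ with $d'$ of degree at most $ma-h$. Its adjugate $Q^\sharp$ has degree at most $(m-1)a$. For $U$-valued $u$, the relations $QQ^\sharp=dI_m$ and $dN_{21}=N_{21}d$ give
$$(S_a-N)\begin{pmatrix}du\\Q^\sharp N_{21}u\end{pmatrix}=\begin{pmatrix}S_bu-N'u\\0\end{pmatrix},\qquad N'=S_ad'+N_{11}d+N_{12}Q^\sharp N_{21},$$
where $b=(m+1)a$. The operator $N'$ has degree at most $b-h$. By \eqref{syz}, $\cB(S_bu,0)=\cB(N'u,0)$ whenever $u$ has compact support in $[0,\infty)$.

Let $\tau\ge b$. A function supported in $[0,\tau+h]$ can be written as $u_1+S_bu_2$, with $u_1$ supported in $[0,b]$ and $u_2$ in $[0,\tau+h-b]$. It produces the same state as $u_1+N'u_2$, which is supported in $[0,\tau]$. Thus $\Ran\Phi_{B_1}(\tau+h)=\Ran\Phi_{B_1}(\tau)$, and by monotonicity the range is constant on $[b,\infty)$. Finally let $h\to0$.
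\end{proof}

For feedback of infinite rank we use traces instead of determinants. The following lemma is a form of the classical fact that a trace class commutator of a self-adjoint operator and a compact operator has trace zero \cite{HH}.

\begin{lemma}\label{trace}
Let $R$ be Hilbert--Schmidt with $H=R+R^*$ of trace class. Let $L$ be bounded and self-adjoint, and suppose $M=R^*L+LR\ge0$. Then $M$ is of trace class and $\tr M=\tr(LH)$. If $L$ is invertible, then $\tr(L^{-1}M)=\tr H$.
\end{lemma}

\begin{proof}
By the Weyl--von Neumann theorem, $L=L_0+L_1$ with self-adjoint terms, $L_0$ diagonal in an orthonormal basis and $L_1$ Hilbert--Schmidt. In that basis $R^*L_0+L_0R$ and $L_0H$ have the same diagonal. Also, $R^*L_1+L_1R$ is of trace class with trace $\tr(L_1H)$. Hence the diagonal entries of the positive operator $M$ sum to $\tr(LH)$.

If $L$ is invertible, put $P=L^{-1}R^*$. Then $L^{-1}M-H=[P,L_0]+[P,L_1]$. The second commutator is of trace class with trace zero. The first is therefore of trace class, and its diagonal vanishes.
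\end{proof}

The quantity $\tr(R+R^*)$ in the next proof is the analogue of the total time delay of scattering theory \cite{Smith}. The point is that feedback changes it only by $O(1/\re\lambda)$.

\begin{lemma}\label{finite}
In \eqref{obs}, let $\dim Z=n<\infty$, let $(A,\Delta C)$ be exactly observable at $t_0$, and let $K$ be admissible. Then:
\begin{enumerate}
\item[(a)] $(A^K,(\Delta C^K,C^K))$ is exactly observable at $t_0$;
\item[(b)] $\|C^K(\lambda-A^K)^{-1}\|_{HS}^2\le c/\re\lambda$ on some right half-plane;
\item[(c)] for $\tau'>\tau>nt_0$ there is $c$ with $\|\Psi_{\Delta C^K}(\tau')x\|\le c\|\Psi_{\Delta C^K}(\tau)x\|$ for all $x\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y,z$ be the closed-loop outputs for the initial state $x$ and $v=0$. Then $\Psi_{\Delta C}x=z-F_\Delta Ky$, which proves (a).

Fix $\omega_1>0$ above the growth bounds of $T$ and $T^K$. For $\omega\ge\omega_1$ put
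$$\|x\|_\omega=\|e^{-\omega\cdot}\Psi_{\Delta C}x\|_{L^2(\R_+;Z)}.$$
This is an equivalent Hilbert norm. In it, $A-\omega$ generates a contraction semigroup and $(A-\omega,\Delta C)$ has Gramian $I$. Passing to an equivalent inner product does not change the Hilbert--Schmidt class, the trace class or the trace.

Write $R=(\lambda-A)^{-1}$ and $R_K=(\lambda-A^K)^{-1}$. The operator $\Psi_{\Delta C}(t_0)R$ is bounded into $H^1(0,t_0;Z)$, whose embedding in $L^2(0,t_0;Z)$ is Hilbert--Schmidt. Since $\Psi_{\Delta C}(t_0)$ is left invertible, $R$ is Hilbert--Schmidt.

\textbf{Step 1.} Work in $\|\cdot\|_{\omega_1}$, with $\sigma=\re\lambda-\omega_1>0$ and $H=R+R^*$. By \eqref{lyap},
$$H-2\sigma R^*R=(\Delta CR)^*\Delta CR .$$
This operator is positive and has rank at most $n$. Its norm is at most $1/(2\sigma)$, because $\Delta CRx$ is the Laplace transform of $\Psi_{\Delta C}x$. In particular, $H$ is of trace class. The operator $H-2\sigma RR^*$ has the same trace as $H-2\sigma R^*R$, and it is positive because $A^*-\omega_1$ is dissipative. Let $L$ and $L'$ be the Gramians of $(A-\omega_1,C)$ and $(A^*-\omega_1,B^*)$. By \eqref{lyap} and Lemma \ref{trace},
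\begin{align*}
\|CR\|_{HS}^2&=\tr\big(L(H-2\sigma RR^*)\big)\le n\|L\|/(2\sigma),\\
\|B^*R^*\|_{HS}^2&=\tr\big(L'(H-2\sigma R^*R)\big)\le n\|L'\|/(2\sigma).
\end{align*}
Now \eqref{closed} gives (b). It also shows that, for large $\re\lambda$, $R_K-R$ is of trace class and
\begin{equation}\label{small}
|\tr(R_K-R)|\le c/\re\lambda .
\end{equation}

\textbf{Step 2.} Let $\lambda=\omega+i\beta$ with $\omega$ large, and work in $\|\cdot\|_\omega$. Fix $t_1$ with $t_0<t_1<\tau/n$. Exact observability gives $\|x\|_{\omega_1}\le ce^{\omega t_0}\|x\|_\omega$. Splitting the Laplace integral at $t_1$, we obtain
$$\|\Delta CRx\|\le\sqrt{t_1}\,\|x\|_\omega+ce^{-\omega t_1}\|x\|_{\omega_1}\le\big(\sqrt{t_1}+ce^{-\omega(t_1-t_0)}\big)\|x\|_\omega,$$
with $c$ independent of $\omega$ and $\beta$. By \eqref{lyap}, $\tr(R+R^*)=\|\Delta CR\|_{HS}^2\le n\|\Delta CR\|^2$. In view of \eqref{small}, we can fix $\omega$ and $0<q<\tau$ such that
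$$\tr(R_K+R_K^*)=\tr(R+R^*)+2\re\tr(R_K-R)\le q\qquad\text{for all }\beta\in\R.$$

\textbf{Step 3.} For $\varepsilon>0$ put $C_\varepsilon=(\Delta C^K,\varepsilon C^K)$. Let $T_1$, $\Psi$ and $L_\varepsilon$ be the semigroup, output map and Gramian of $(A^K-\omega,C_\varepsilon)$. By (a), $L_\varepsilon$ is invertible. By \eqref{lyap} and Lemma \ref{trace},
$$\|C_\varepsilon R_KL_\varepsilon^{-1/2}\|_{HS}^2=\tr(R_K+R_K^*)\le q.$$
Give $X$ the norm $|x|=\|\Psi x\|$, with inner product $(\cdot,\cdot)$. We have shown that $\|C_\varepsilon R_Kx\|^2\le q|x|^2$ for all $\beta$. For $f\in C_c(\R_+;D(A^K))$, Fubini's theorem gives
$$\int_0^\infty(T_1(t)x,f(t))\,dt=\langle\Psi x,g\rangle_{L^2},\qquad g(s)=\int_0^sC_\varepsilon T_1(s-t)f(t)\,dt .$$
The Fourier transform of $g$ is $C_\varepsilon R_K\hat f(\beta)$, so $\|g\|^2\le q\int|f(t)|^2dt$. Since such $f$ are dense in $L^2(\R_+;X)$,
$$\int_0^\infty t\|(\Psi x)(t)\|^2dt=\int_0^\infty|T_1(t)x|^2dt\le q\|\Psi x\|^2 .$$
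The constant $q$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ yields $\int_0^\infty te^{-2\omega t}\|z\|^2dt\le q\int_0^\infty e^{-2\omega t}\|z\|^2dt$. Therefore
$$\Big(1-\frac q\tau\Big)\int_0^\infty e^{-2\omega t}\|z(t)\|^2dt\le\int_0^\tau e^{-2\omega t}\|z(t)\|^2dt,$$
and (c) follows.
\end{proof}

The necessity part of the next lemma is due to Russell and Weiss \cite{RW}. The link between exact observability of shift models and the corona problem goes back to Fuhrmann \cite{Fuhrmann}.

\begin{lemma}\label{hautus}
Let $C_1$ be admissible for $A$. If $(A,C_1)$ is exactly observable at some time, it satisfies the Hautus test. The converse holds if there is an admissible $C_2$ such that $(A,(C_1,C_2))$ is exactly observable at some time and $\|C_2(\mu-A)^{-1}\|_{HS}^2\le c/\re\mu$ on some right half-plane.
\end{lemma}

\begin{proof}
After shifting $A$, we may assume that $\|T(t)\|\le ce^{-2t}$ and, for the converse, that the bound on $C_2$ holds for all $\re\mu>0$. Write $\Psi_j=\Psi_{C_j}$, and let $\sigma=-\re\lambda>0$. For $x\in D(A)$, the function $g=\Psi_1x$ solves $g'-\lambda g=\Psi_1(A-\lambda)x$ with $g(0)=C_1x$. Hence
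\begin{equation}\label{nec}
\|\Psi_1x\|\le(2\sigma)^{-1/2}\|C_1x\|+\sigma^{-1}\|\Psi_1\|\,\|(\lambda-A)x\| .
\end{equation}
This gives \eqref{RW} when $\Psi_1$ is bounded below.

For the converse put $\Psi=(\Psi_1,\Psi_2)$, so that $a\|x\|\le\|\Psi x\|\le b\|x\|$ with $a>0$. The space $\mathcal K=\Ran\Psi$ is closed and invariant under left shifts. By the Beurling--Lax--Halmos theorem \cite{Nikolski}, $\mathcal K^\perp=\Ran M_\Theta$ with $\Theta$ inner. If $\Theta_2$ is the second block row of $\Theta$, then
\begin{equation}\label{dist}
\dist((0,g),\mathcal K)=\|M_{\Theta_2}^*g\|.
\end{equation}
Let $\mu=-\bar\lambda$, let $\xi$ be a unit vector, and put $e_\xi=(0,\sqrt{2\sigma}e^{\lambda\cdot}\xi)$. This is a normalized reproducing kernel at $\mu$, so $\dist(e_\xi,\mathcal K)=\|\Theta_2(\mu)^*\xi\|$. We check the two hypotheses of Lemma \ref{corona} for $\Theta_2$.

Suppose $\eta=\|\Psi x-e_\xi\|\le1/4$, and put $x'=2\sigma(\mu-A)^{-1}x$. The operator $g\mapsto2\sigma\int_0^\infty e^{-\mu s}g(\cdot+s)\,ds$ has norm at most $2$, fixes $e_\xi$, and maps $\Psi x$ to $\Psi x'$. Thus $\|\Psi x'-e_\xi\|\le2\eta$. It follows that
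$$\|x'\|\ge\frac1{2b},\qquad\|(\lambda-A)x'\|=2\sigma\|x-x'\|\le\frac{6\sigma\eta}a .$$
Moreover, $C_1x'=2\sigma\int_0^\infty e^{-\mu t}(\Psi_1x)(t)\,dt$ has norm at most $\sqrt{2\sigma}\,\eta$. By \eqref{RW}, $\eta$ is bounded below independently of $\lambda,\xi,x$. Hence $\Theta_2(\mu)\Theta_2(\mu)^*\ge\delta^2I$ for some $\delta>0$.

Next, with $P_{\mathcal K}$ the orthogonal projection onto $\mathcal K$,
$$1-\|\Theta_2(\mu)^*\xi\|^2=\|P_{\mathcal K}e_\xi\|^2\le a^{-2}\|\Psi^*e_\xi\|^2=2\sigma a^{-2}\|(C_2(\mu-A)^{-1})^*\xi\|^2.$$
Summing over an orthonormal basis bounds the trace of the positive operator $I-\Theta_2(\mu)\Theta_2(\mu)^*$ uniformly in $\mu$.

Lemma \ref{corona} and \eqref{dist} now give $\|\Psi_2x\|\le c\dist((0,\Psi_2x),\mathcal K)\le c\|\Psi_1x\|$. So $\Psi_1$ is bounded below. Since $\|\Psi_1T(t)\|\to0$, so is $\Psi_1(t)$ for large $t$.
\end{proof}

\begin{theorem}\label{thm:main}
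Let \eqref{ctrl} be a well-posed system on Hilbert spaces, let $(A,\Delta B)$ be exactly controllable at $t_0$, and let $K$ be an admissible feedback. Assume that $\nu=\min\{\dim U,m(K)+1\}$ is finite.
\begin{enumerate}
\item[(i)] The reachable space of $(A^K,\Delta B^K)$ is the same for all $\tau>\nu t_0$.
\item[(ii)] The following are equivalent:
\begin{enumerate}
\item[(a)] $(A^K,\Delta B^K)$ is exactly controllable at some time;
\item[(b)] $(A^K,\Delta B^K)$ is exactly controllable at every $\tau>\nu t_0$;
\item[(c)] $((A^K)^*,(\Delta B^K)^*)$ satisfies the Hautus test.
\end{enumerate}
\item[(iii)] If $\dim U=1$ and these conditions hold, then $(A,\Delta B)$ and $(A^K,\Delta B^K)$ have the same infimum of exact controllability times.
\item[(iv)] If $I-K\cG$ is invertible, in particular if $\|K\|\|\cG\|<1$, then $m(K)=0$ and $(A^K,\Delta B^K)$ is exactly controllable at $t_0$.
\end{enumerate}
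\end{theorem}

\begin{proof}
(i) If $\nu=m(K)+1$, apply Lemma \ref{reduce} with $\rank K_1=m(K)$, and then Lemma \ref{CH} with any $t_1>t_0$. If $\nu=\dim U$, apply Lemma \ref{finite}(c) to the dual system and use Douglas' lemma.

(ii) By (i), (a) and (b) are equivalent. By Lemma \ref{hautus}, they imply (c). Assume (c). If $\dim U<\infty$, parts (a) and (b) of Lemma \ref{finite}, for the dual system, supply the operator $C_2$ required by Lemma \ref{hautus}. This proves exact controllability.

If $m(K)<\infty$, take $K_1$ and $X_0$ as in Lemma \ref{reduce}. The space $X_0^\perp$ is finite-dimensional and invariant under $(T^K)^*$. If it were nonzero, it would contain an eigenvector $x$ of $(A^K)^*$. Being orthogonal to all reachable states, $x$ would satisfy $(\Delta B^K)^*x=0$, contrary to (c). Thus $X_0=X$. Lemma \ref{hautus} now applies with $C_2=(B^K|_{\Ran K_1})^*$: this operator has finite rank, so the Hilbert--Schmidt bound follows from \eqref{res} for the closed loop.

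(iii) Here $\nu=1$ for every choice of $t_0$, so the infimum does not increase. Applying this to the closed loop and the feedback $-K$ gives the reverse inequality.

(iv) This is the last assertion of Lemma \ref{reduce} with $K_1=0$.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 3.2]{MP} produces a constant $k_0$ which, in Hilbert spaces, satisfies
$$k_0\le\big(\|F(t_0)\|+\|F_\Delta(t_0)\|\|\Pi\|\|\Phi_B(t_0)\|\big)^{-1}\le\|\cG\|^{-1}.$$
So its controllability assertion is there a case of (iv).

A perturbation $A+Q$ with $Q$ bounded corresponds to $W=Y=X$, $B=K=I$ and $y=Qx$. If $Q$ is compact, weakly null inputs give outputs tending to zero in $L^2$, by dominated convergence. Then $\cG$ is compact and $m(K)=0$. In this case Lemma \ref{reduce} and the eigenvector argument above are the compactness-uniqueness method, and they recover \cite[Corollary 1.3]{DO}. If $\dim U<\infty$, Theorem \ref{thm:main} applies to every bounded $Q$.
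\end{remark}

\begin{example}\label{sharp}
For every $\nu\ge1$, exact controllability can hold for all $\tau>\nu t_0$ and fail at $\tau=\nu t_0$. Fix an integer $N\ge1$, put $\lambda_k=(k-\frac14\sgn k)/N$, and consider on $\ell^2(\mathbb Z)$ the system
\begin{equation}\label{diag}
\dot x_k=i\lambda_kx_k+u_0 .
\end{equation}
It is exactly controllable at $\tau$ if and only if $(e^{i\lambda_kt})$ is a Riesz sequence in $L^2(0,\tau)$. By Ingham's theorem this holds for large $\tau$. It fails for $\tau=2\pi N$, because by Levinson's theorem the functions with $k\ne0$ are already complete there. These theorems and Kadec's $1/4$-theorem are in \cite{Young}.

For $N=1$, \eqref{diag} is a bounded perturbation of $\dot x_k=ikx_k+u_0$, which is exactly controllable at $t_0=2\pi$. For $N\ge2$, let $b_j$ be the indicator of $j+N\mathbb Z$, let $A=\operatorname{diag}(i\lambda_k)$, and take
$$\dot x=Ax+u_0\sum_{j=0}^{N-1}b_j+\sum_{j=1}^{N-1}(u_j-w_j)b_j,\qquad y=(u_1,\dots,u_{N-1}).$$
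Since $|\lambda_{Nl+j}-l-j/N|<1/4$, Kadec's theorem on each residue class gives exact controllability by $u$ at $t_0=2\pi$. The feedback $w=y$ produces \eqref{diag}. In both cases $\nu\le N$, and Theorem \ref{thm:main} forces $\nu=N$.

The factor $\nu$ is also needed for regular systems without feedthrough. Take $N$ transport equations $\partial_t\xi_j+\partial_s\xi_j=0$ on $0<s<t_0$, with $\xi_j(0)=u_j$ for $0\le j<N$. For $j\ge1$ impose a jump $\xi_j(\varepsilon+)-\xi_j(\varepsilon-)=w_j$, and put $y_j=\xi_{j-1}(t_0)-\xi_j(\varepsilon-)$. The feedback $w=y$ creates a line of length $Nt_0-(N-1)\varepsilon$ driven by $u_0$ alone. The minimal control time rises from $t_0$ to this length.
\end{example}

We turn to exact observability.

\begin{theorem}\label{thm:obs}
Let \eqref{obs} be a well-posed system on Hilbert spaces, let $(A,\Delta C)$ be exactly observable at $t_0$, and let $K$ be admissible. Let $\nu\le\min\{\dim Z,\rank K+1\}$ be the number attached to the dual system and $K^*$, and assume $\nu<\infty$. Then the seminorms $\|\Psi_{\Delta C^K}(\tau)\cdot\|$, $\tau>\nu t_0$, are pairwise equivalent. The pair $(A^K,\Delta C^K)$ is exactly observable at every $\tau>\nu t_0$ if it satisfies the Hautus test, and at no time otherwise.
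\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} to the dual system and use Douglas' lemma.
\end{proof}

\begin{example}
The assumption $\nu<\infty$ cannot be dropped. We use a failure of the Hautus test for a contraction semigroup. According to \cite{HS}, such a failure was found by Daun and Jacob; we give a short construction for completeness.

By Treil's counterexample \cite{Treil2} and the Toeplitz corona theorem \cite{Nikolski}, there is a bounded analytic operator function $\varphi_0$ with $\varphi_0\varphi_0^*\ge\delta^2I$, $\delta>0$, such that $M_{\varphi_0}^*$ is not bounded below. Put $\varphi(\mu)=\bigoplus_{j\ge1}\varphi_0(\mu/j)$, with target space $E$. By dilation and the density of compactly supported functions, $M_\varphi^*$ is not bounded below on $X=L^2(0,1;E)$. Let $T$ be the nilpotent left shift on $X$. Since $M_\varphi^*$ commutes with left shifts, $M_\varphi^*|_X=\Psi_{C_1}$ for an admissible $C_1$.

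For $x\in D(A)$ and $\sigma=-\re\lambda>0$, we have $x=e^{\lambda\cdot}x(0)+r$ on $\R_+$ with $\|r\|\le\|(\lambda-A)x\|/\sigma$. Hence $\|\Psi_{C_1}x\|\ge\delta\|x\|-c\|r\|$, and \eqref{nec} yields \eqref{RW} for $C_1$. Now take $B=0$, $y=x(0)$ and $z=(C_1x,y-w)$. The open loop is exactly observable at time $1$. With $w=y$, the closed loop satisfies the Hautus test and is never exactly observable.
\end{example}

\begin{remark}
The criterion also fails for Banach output spaces, even in rank one. Take $X=\ell^2(\mathbb Z)$, $A=\operatorname{diag}(ik)$, $B=0$, $y=\sum x_k$ and $z=(x,y-w)\in c_0\times\C$. The open loop is exactly observable at $2\pi$. With $w=y$ we get $\|z(t)\|=\|x_0\|_\infty$, so exact observability is lost. Yet \eqref{H} holds, since $|\lambda-ik|\ge|\re\lambda|$ for all $k$ and $|\lambda-ik|\ge1/2$ for all but at most one $k$.
\end{remark}

Finally, for finite-dimensional $W$ and $Y$, we describe the exceptional feedbacks in terms of the open loop \eqref{obs} alone. Let $\mathcal D=\{(x,w)\in X\times W:A_{-1}x+Bw\in X\}$. For $(x,w)\in\mathcal D$ and large $\re\mu$, the vector $\tilde x=x-(\mu-A_{-1})^{-1}Bw$ lies in $D(A)$. The output values
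$$y=C\tilde x+G(\mu)w,\qquad z=\Delta C\tilde x+G_\Delta(\mu)w$$
do not depend on $\mu$. For $\lambda\in\C$ put $f=\lambda x-A_{-1}x-Bw$. If $K$ is admissible, $(x,w)\mapsto(x,w-Ky)$ is a bijection of $\mathcal D$ onto its closed-loop counterpart which preserves $f$, $y$ and $z$ \cite[Section 7.4]{Staffans}.

Let $\cN\subset W\times Y$ consist of the limits of sequences $(w_j,y_j)$ arising from $(x_j,w_j)\in\mathcal D$ and $\lambda_j\in\C$ with
\begin{equation}\label{zero}
\langle\lambda_j\rangle^{-1/2}\|f_j\|+\|z_j\|\to0 .
\end{equation}
This set is closed and stable under scalar multiplication. With $\sup\emptyset=0$, put
$$g_0=\sup\{\|y\|:(w,y)\in\cN,\ \|w\|=1\},\qquad g_\infty=\limsup_{\re\lambda\to+\infty}\|G(\lambda)\|.$$
The next theorem is an infinite-dimensional counterpart of the formula of Son and Thuan \cite{ST} for the structured controllability radius. By duality it applies to controllability as well.

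\begin{theorem}\label{thm:radius}
In \eqref{obs}, let $W$ and $Y$ be finite-dimensional and let $(A,\Delta C)$ be exactly observable at $t_0$.
\begin{enumerate}
\item[(i)] For admissible $K$, the pair $(A^K,\Delta C^K)$ is exactly observable at some time, and then at every $\tau>\nu t_0$, if and only if no nonzero $(w,y)\in\cN$ satisfies $w=Ky$.
\item[(ii)] Let $r=1/\max\{g_0,g_\infty\}\in(0,\infty]$. Every $K$ with $\|K\|<r$ is admissible and gives exact observability at every $\tau>\nu t_0$. If $r<\infty$, there is a $K$ of rank one and norm $r$ which is either not admissible or destroys exact observability at all times.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that the Hautus test for $(A,\Delta C)$ implies
\begin{equation}\label{apriori}
\jl^{1/2}\|x\|+\|y\|\le c\big(\jl^{-1/2}\|f\|+\|w\|+\|z\|\big),\qquad(x,w)\in\mathcal D,\ \lambda\in\C.
\end{equation}
Take $\mu=\omega+|\re\lambda|+i\operatorname{Im}\lambda$ with a fixed large $\omega$. Then $\re\mu\ge\jl$ and $|\mu-\lambda|\le c\jl$. We have
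$$(\lambda-A)\tilde x=f+(\mu-\lambda)(\mu-A_{-1})^{-1}Bw,\qquad\Delta C\tilde x=z-G_\Delta(\mu)w.$$
So \eqref{H} and \eqref{res} give the required bound for $\tilde x$, hence for $x$. The bound for $y$ follows from $y=C(\mu-A)^{-1}(f+(\mu-\lambda)x)+G(\mu)w$. In particular, $\|y\|\le c\|w\|$ on $\cN$, so $g_0$ is finite, and it is attained if it is positive.

(i) If the closed loop is exactly observable, \eqref{apriori} holds for it, that is, with $w-Ky$ in place of $w$. Passing to the limit, $(w,y)\in\cN$ and $w=Ky$ force $y=0$ and $w=0$.

If it is not, the Hautus test fails by Theorem \ref{thm:obs}. So there are $(x_j,w_j)\in\mathcal D$ and $\lambda_j$ satisfying \eqref{zero}, $w_j=Ky_j$ and $\langle\lambda_j\rangle^{1/2}\|x_j\|=1$. By \eqref{apriori}, $\liminf\|w_j\|>0$. After division by $\|w_j\|$, \eqref{zero} still holds and $y_j$ is bounded by \eqref{apriori}. A subsequence of $(w_j,y_j)$ converges to a point of $\cN$ with $\|w\|=1$ and $w=Ky$.

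(ii) If $\|K\|<r$, then $\|K\|g_\infty<1$ gives admissibility and $\|K\|g_0<1$ gives the condition in (i). Let $r<\infty$. If $r=1/g_0$, choose $(w,y)\in\cN$ with $\|w\|=1$ and $\|y\|=g_0$. Otherwise choose a limit $G_\infty$ of $G(\lambda_j)$, with $\re\lambda_j\to+\infty$ and $\|G_\infty\|=g_\infty$, and a unit vector $w$ such that $y=G_\infty w$ has norm $g_\infty$. The operator $K=\|y\|^{-2}\langle\cdot,y\rangle w$ has norm $r$ and satisfies $Ky=w$. In the first case, if $K$ is admissible, it destroys exact observability by (i). In the second, $(I-G_\infty K)y=0$, so $K$ is not admissible.
\end{proof}

\begin{example}
Consider the Euler--Bernoulli beam
$$\begin{cases}\xi_{tt}+\xi_{ssss}=0,\quad 0<s<1,\\ \xi(0,t)=\xi_s(0,t)=\xi_{ss}(1,t)=0,\quad\xi_{sss}(1,t)=w(t),\\ y(t)=\xi_t(1,t),\quad z(t)=\xi_{ss}(0,t).\end{cases}$$
In the energy space it is regular with zero feedthrough. According to \cite[Example 3.10]{MP}, the closed loop $w=ky$ is exactly observable at $\tau>2$ for small $k$. Let $\theta_1<\theta_2<\cdots$ be the positive roots of $\tan\theta+\tanh\theta=0$. We claim that \emph{every $k\in\C$ is admissible, and that the closed loop is exactly observable at every $\tau>0$ if
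$$k\notin\{\pm\theta_j\coth\theta_j:j\ge1\},$$
and at no time otherwise.} In particular, $r=\theta_1\coth\theta_1\approx2.407$.

The generator is skew-adjoint, with compact resolvent and simple eigenvalues $i\omega_j$, $j\ne0$. Here $\omega_{\pm j}=\pm\beta_j^2$ and $\beta_j=(j-\frac12)\pi+o(1)$. The $L^2$-normalized cantilever modes satisfy $\phi_j(1)^2=4$ and $\phi_j''(0)^2=4\beta_j^4$. So, in an orthonormal eigenbasis,
$$(\lambda-i\omega_j)x_j=f_j+b_jw,\quad y=\sum c_jx_j,\quad z=\sum d_jx_j,\quad|b_j|=|c_j|=|d_j|=\sqrt2 .$$
The gaps tend to infinity, so the open loop is exactly observable at every $t_0>0$ \cite[Chapter 8]{TW}.

Let $i\omega_l$ be an eigenvalue nearest to $\lambda$. For $j\ne l$ we have $2|\lambda-i\omega_j|\ge|\omega_j-\omega_l|\ge c|j-l|(|j|+|l|)$ with $c>0$. Hence $\varepsilon(\lambda)=\sum_{j\ne l}|\lambda-i\omega_j|^{-1}$ tends to zero as $|\lambda|\to\infty$; for bounded $l$ use dominated convergence. This gives $g_\infty=0$, so every $k$ is admissible. Since $\sum_{j\ne l}|\lambda-i\omega_j|^{-2}\le c/\jl$, we also have
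$$|y-(c_l/d_l)z|\le c\jl^{-1/2}\|f\|+4\varepsilon(\lambda)|w| .$$
Thus sequences \eqref{zero} with unbounded frequencies produce only points $(w,0)$ of $\cN$. For bounded frequencies, \eqref{apriori} and the compactness of the resolvent yield a limit with $f=0$ and $z=0$. The exceptional gains therefore come exactly from the nonzero solutions of
$$\phi''''+\lambda^2\phi=0,\qquad\phi(0)=\phi'(0)=\phi''(0)=\phi''(1)=0,$$
with $w=\phi'''(1)$ and $y=\lambda\phi(1)$.

There is no such solution for $\lambda=0$. Otherwise $\phi$ is a multiple of $\sinh\rho s-\sin\rho s$, where $\rho^4=-\lambda^2$. With $\rho=(1+i)\theta$, the condition $\phi''(1)=0$ becomes $\sinh\theta\cos\theta+\cosh\theta\sin\theta=0$. This is the characteristic equation of the positive self-adjoint problem $\psi''''=\theta^4\psi$, $\psi(0)=\psi'(0)=\psi'(1)=\psi'''(1)=0$. So $\theta^4>0$, and we may choose $\rho$ with $\theta>0$. Then $\lambda=\pm2\theta^2$ and
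$$\phi(1)=2(1-i)\sinh\theta\cos\theta\ne0,\qquad\phi'''(1)=-4(1-i)\theta^3\cosh\theta\cos\theta .$$
Hence $w/y=\mp\theta\coth\theta$, and the claim follows from Theorem \ref{thm:radius}.
\end{example}

\end{document}
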